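# Black-box recovery of noisy functions with unknown singularities

Claude

*Autonomous unpublished manuscript*

We consider a function $f$ of any fixed dimension, observed through noisy evaluations. It is assumed to be Hölder continuous and *tame*, that is, definable in some o-minimal structure. The structure, the Hölder exponent and the position and shape of the singularities are unknown. We give an algorithm, POP or *parallel optimistic patching*, that recovers all of $f$ in the supremum norm with error $n^{-1/2+o(1)}$ after $n$ evaluations. The exponent is optimal even for constant functions, whereas non-adaptive sampling has no positive exponent valid for the whole class. One run of POP therefore solves every constrained, penalized, contextual or max-min problem built on $f$ at this rate, whatever its near-optimality dimension.

## 1 Problem definition

Let $\mathcal X=[0,1]^p$ and $f:\mathcal X\to[0,1]$. At step $t$, an algorithm picks $x_t\in\mathcal X$ and observes a reward in $[0,1]$ whose conditional mean is $f(x_t)$. The only cost we count is the number $n$ of evaluations.

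Grill, Valko and Munos [1] describe the difficulty of maximizing $f$ through a hierarchical partitioning of $\mathcal X$. Suppose that $f$ is within $\nu\rho^h$ of its maximum on the depth-$h$ cell containing a maximizer. Suppose also that $O(\rho^{-dh})$ cells of that depth contain a $2\nu\rho^h$-optimal point. They bound the simple regret of their algorithm POO by $\widetilde O(n^{-1/(2+d)})$, without knowledge of $(\nu,\rho)$. They also point out that the *near-optimality dimension* $d$ depends on the partitioning, and that cells designed by hand can bring it down to zero.

Designing such cells requires knowing $f$. We ask whether they can be learned from the evaluations, and whether they can be learned *everywhere*, not only near one maximizer. The second question matters because a constraint, a cost, a context or an opponent can move the near-optimal region anywhere. We therefore ask for an estimate $\widehat f_n$ and measure

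$$\|\widehat f_n-f\|_\infty=\sup_{x\in\mathcal X}|\widehat f_n(x)-f(x)|.$$

As a difficult instance, take an integer $q\ge2$ and

$$f(x,y)=1-\tfrac12x-\tfrac12|y-x^2|^{1/(2q)}. \tag{1}$$

Its ridge is sharp and curved. Every partitioning whose cells are convex and of equal area at each depth has $d\ge q-1$ (Section 4). In general, ridges may also cross, contain holes, or become so thin that uniform sampling misses them.

We show that none of this affects the exponent. For every Hölder tame function, including (1), POP satisfies

$$\mathbb E\|\widehat f_n-f\|_\infty\le n^{-1/2+o(1)}.$$

Up to the factor $n^{o(1)}$, learning the entire function costs as much as learning its value at one point.

## 2 Background and assumptions

### 2.1 Tame functions

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$, called *definable*. It contains the algebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is definable if its graph is. A *definable family* consists of the fibres of one definable set.

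Semialgebraic functions are definable in every such structure. One structure also contains $\exp$, $\log$ and all analytic functions restricted to compact boxes [3]. It thus contains all finite networks with ReLU, sigmoid or softmax units.

We use the following facts. See [2, 3] for the first four and [4] for the last.

- **(O1)** The members of a definable family have a bounded number of connected components.
- **(O2)** One can choose definably a point in each nonempty member of a definable family.
- **(O3)** A definable map is $C^1$ on an open definable subset of its domain, whose complement in the domain has measure zero.
- **(O4)** If $W\subset(0,1)\times\mathbb R^k$ is definable, then for some $s_0>0$ the part of $W$ above $(0,s_0)$ is definably homeomorphic to a product $(0,s_0)\times W_0$, by a map preserving the first coordinate.
- **(O5)** Any $m$ members of a definable family of subsets of $\mathbb R^k$ give rise to at most $Cm^k$ membership patterns, where $C$ depends only on the family.

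### 2.2 Assumptions made in prior work

POO and its successors [5, 6] adapt to the smoothness but keep the partitioning fixed. Bull [7] learns axis-parallel boxes and obtains simple regret $\widetilde O(n^{-1/2})$ for zooming continuous functions. Sunkara and Tripathy [8] learn a linear subspace from noiseless evaluations. These results concern a single maximization problem and use convex cells.

For recovery in the supremum norm, the classical rate on $\alpha$-Hölder functions is $(\ln n/n)^{\alpha/(2\alpha+p)}$ [9]. Even one level set costs polynomially many noiseless evaluations under smoothness assumptions alone [10]. Adaptive sampling is known to help for piecewise constant functions [11] and for tracking a smooth fault line [12].

The work closest to ours in spirit is that of Bull [13]. It obtains faster rates in one dimension by *assuming* that fine-scale features can be detected at coarser scales. We derive a property of this kind from tameness and exploit it in every dimension. We know of no earlier uniform recovery result with exponent $1/2$ for all continuous semialgebraic functions, even in the plane.

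Tame sets are known to have economical piecewise polynomial approximations, by the parametrization theorems of Yomdin, Gromov, and Pila and Wilkie [14, 15]. Lemmas 1, 2 and 5 belong to that tradition. The new difficulty is to *find* such an approximation from inexact values.

### 2.3 Our assumption

**Assumption 1.** The function $f$ is definable in some o-minimal structure.

The algorithm is not told the structure, so it has no finite-dimensional model to fit. Theorem 1 needs nothing more, and allows discontinuities. For the supremum norm we add Hölder continuity with an unknown positive exponent. This holds automatically for continuous semialgebraic functions [3].

Our bounds hold for each fixed $f$, from a budget that depends on $f$, as in the target-dependent analysis of active learning [16]. Section 4 explains why this dependence is needed.

## 3 The POP algorithm

### 3.1 Description of POP

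POP runs several instances of a subroutine, Patch. A *query* of Patch at $x$ returns a value $\widetilde f(x)$ with $|\widetilde f(x)-f(x)|\le\varepsilon$. These errors may be adversarial. We write $|A|$ for Lebesgue measure and $\square=[-1,1]^p$.

**Cells and patches.** A *chart of degree $r$* is a map $\Phi:\mathbb R^p\to\mathbb R^p$ of the form

$$\Phi_k(u)=w_ku_k+q_k(u_1,\dots,u_{k-1}),$$

where $w_k>0$ and $q_k$ is a polynomial of degree at most $r$. It has constant Jacobian and a polynomial inverse of degree at most $r^{p-1}$. Its *cell* is $Q=\Phi(\square)$, of volume $2^p\prod_k w_k$.

By the Remez inequality [17], there is $L=L(p,r)\ge1$ such that

$$\sup_\square|q|\le L\sup_A|q|\quad\text{whenever }\deg q\le r^{p+1},\ A\subset\square,\ |A|\ge|\square|/4. \tag{2}$$

The *enlarged cell* is $Q^+=\Phi(L\square)$. A *patch* $\pi$ consists of a chart with $Q^+\subset\mathcal X$ and a polynomial $P$ of degree at most $r^p$.

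**Parameters.** Patch takes a parameter $\eta$, where $1/\eta\ge4$ is an integer. Put

$$H=\eta^{-2},\quad B=(H+4)\eta,\quad K=2^{H+2},\quad \tau=\frac{\eta^3}{2K+10},$$

$$M=\lceil\varepsilon^{-(3p+8)\eta}\rceil,\qquad N=\lceil\varepsilon^{-(3p+4)\eta}\rceil .$$

The degree is $r=r(p,B,\eta/3)$ from Lemma 2, which does not depend on $f$. At a *scale* $s\in(0,1)$, write

$$v_i=s^{i\eta},\qquad a_j=s^{1-j\eta^3},\qquad T=s^{-\tau}.$$

**Sampling and fitting.** To *sample* a set $S$ is to query $M^3$ fresh independent uniform points of $S$, or none if $|S|=0$. Each point carries *empirical volume* $|S|/M^3$.

A list of at most $N$ patches defines a function $\psi$. Its value at $x$ is $P(x)$ for the first patch with $x\in Q^+$, and $0$ if there is none. The routine $\mathrm{Fit}(S)$ samples $S$ and returns such a $\psi$ with the fewest sample points satisfying $|\psi-\widetilde f|>2\varepsilon$.

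**Admissible patches.** Round $j$ starts from an estimate $g_j$. At scale $s$, the *defect* of a patch is

$$e(\pi)=\inf\Big\{\lambda\ge1:\ \big|\{x\in Q^+:|g_j(x)-P(x)|>\lambda a_j\}\big|\le\lambda v_{j+1}\Big\}. \tag{3}$$

A small defect is not enough to trust a patch. A thin cell crossing a thin ridge makes few errors, but such cells together are wrong on the whole ridge. We therefore allow small cells only where larger ones have failed. Set $F_0\equiv1/s$ and, for $1\le i\le j$,

$$F_i(x)=\min\left\{F_{i-1}(x),\ \inf_{\pi:\,x\in Q}\max\left(e(\pi),\ \frac{v_i}{|Q|},\ \frac{F_{i-1}(x)}{\inf_QF_{i-1}}\right)\right\}. \tag{4}$$

Thus $1\le F_i\le 1/s$. For $l\in\{1,2,3,4\}$, a patch is *$l$-admissible* if, for some *depth* $i\in\{1,\dots,j\}$,

$$\max\big(e(\pi),\,v_i/|Q|\big)\le T^{K+l}\qquad\text{and}\qquad F_{i-1}>T^{5-l}\ \text{ on }Q .$$

Patch trusts admissible patches and searches for the places where they are wrong. It follows those places from coarse scales, where uniform sampling finds them, down to scale $\varepsilon$.

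> **Algorithm 1: Patch$(\eta,\varepsilon)$**
>
> Set $g_1\leftarrow\mathrm{Fit}(\mathcal X)$. For $j=1,\dots,H$:
>
> 1. Set $S\leftarrow\mathcal X$.
> 2. For each $s\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $s\le\varepsilon^{\eta/B}$, in decreasing order, repeat $M$ times:
>    - Sample $S$.
>    - *Mark* a sample point $x$ if some 3-admissible patch has $x\in Q$ and $|\widetilde f(x)-P(x)|>T^{K+7}a_j$.
>    - Select every cell of volume at most $2^Bv_{j+4}$ whose marked points have empirical volume at least $v_{j+4}/4$.
>    - Replace $S$ by the union of the selected cells, intersected with $\mathcal X$.
> 3. At scale $s=\varepsilon$, let $S'=S\cup\{F_j\ge T^4\}$. On $S'$, set $g_{j+1}\leftarrow\mathrm{Fit}(S')$. Elsewhere, set $g_{j+1}(x)\leftarrow P(x)$ for a 1-admissible patch with $x\in Q$, which exists by Lemma 8.
>
> Output $g_{H+1}$.

To make all choices measurable, the algorithm computes the volume in (3) by counting points of a fixed finite set, to accuracy $\varepsilon^B$. This needs no query. Inductively, every object is then semialgebraic in the past points, answers and computed volumes, and choices are made by (O2). A finite set that is accurate for all such data exists by (O5) and inequality (5) below.

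**Parallel instances.** Let $c_p=12p+33$ and $J=\lceil\ln n\rceil$. For $\eta=1/4,\dots,1/(J+3)$, POP runs Patch with

$$\varepsilon=(n/\ln^3n)^{-1/(2+c_p\eta)}.$$

Each query is answered by averaging $\lceil2\varepsilon^{-2}\ln n\rceil$ evaluations. An instance that would exceed $\varepsilon^{-c_p\eta}$ queries returns $0$.

POP then takes the finest regular grid whose cubes have volume at least $3\varepsilon^{1/\eta}$. It replaces the output by its median on each cube, clipped to $[0,1]$. This gives candidates $f_1,\dots,f_J$.

For each pair of candidates, POP picks a point where they differ most and averages $\lfloor n/(2J^2)\rfloor$ evaluations there. It returns the candidate whose largest deviation from these averages is smallest. For the finitely many $n$ at which this schedule is infeasible, it returns $0$.

The parallel scheme comes from POO [1]. The final selection is a minimum distance estimate in the style of [18].

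### 3.2 Upper bound on POP's error

**Theorem 1.** *Let $f$ satisfy Assumption 1. For every $\eta$ there is $\varepsilon_0(f,\eta)>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Patch$(\eta,\varepsilon)$ makes at most $\varepsilon^{-c_p\eta}$ queries and, with probability at least $1-\varepsilon$, its output $g$ satisfies*

$$\big|\{x\in\mathcal X:|g(x)-f(x)|>\varepsilon^{1-2\eta}\}\big|\le\varepsilon^{1/\eta}.$$

So the number of queries is an arbitrarily small power of $1/\varepsilon$, while the exceptional volume is an arbitrarily large power of $\varepsilon$. The proof is in Appendices A and B. Appendix C removes the parameter $\eta$ and gives the main result.

**Theorem 2.** *For every Hölder continuous $f$ satisfying Assumption 1 and every $\gamma>0$, there is $C(f,\gamma)$ such that the output of POP satisfies, for all $n$,*

$$\mathbb E\|\widehat f_n-f\|_\infty\le C(f,\gamma)\,n^{-1/2+\gamma}.$$

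POP uses only $p$ and $n$. The triangle inequality gives the consequence for optimization.

**Corollary 1.** *Let $\Delta_n=2\|\widehat f_n-f\|_\infty+1/n$, so that $\mathbb E\Delta_n\le n^{-1/2+o(1)}$ under the hypotheses of Theorem 2. The following hold simultaneously, with no further evaluation.*

1. *For every nonempty $A\subset\mathcal X$ and every bounded $c:A\to\mathbb R$, a $1/n$-maximizer of $\widehat f_n+c$ on $A$ has simple regret at most $\Delta_n$ for $f+c$ on $A$.*
2. *Writing $x=(y,z)$, a $1/n$-maximizer of $\inf_z\widehat f_n(y,z)$ is $\Delta_n$-optimal for $\inf_zf(y,z)$.*
3. *For every $t$, we have $\{f\ge t+\Delta_n\}\subset\{\widehat f_n\ge t\}\subset\{f\ge t-\Delta_n\}$.*

Neither $A$ nor $c$ needs to be tame, and both may be chosen after sampling. Letting $A$ range over slices gives a policy that is near-optimal in every context.

## 4 Examples and limits

**The curved ridge.** For (1) and small $t$, the $t$-optimal set contains $\{0\le x\le t,\ 0\le y-x^2\le t^{2q}\}$, which has area $t^{2q+1}$. It is contained in the strip $|y-x^2|\le\delta$, where $\delta=(2t)^{2q}$.

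If two points of a convex subset of this strip have abscissas $\ell$ apart, their midpoint shows that $\ell^2/4\le2\delta$. Such a subset therefore has area $O(\delta^{3/2})=O(t^{3q})$. With $t=\nu\rho^h$, this bounds the area of the optimal cell, and hence of every cell of depth $h$. There are thus $\Omega(t^{1-q})$ near-optimal cells. POO's guarantee is at best $n^{-1/(q+1)}$ here, while Theorem 2 applies for every $q$.

**Lower bounds.** The exponent cannot be improved, and adaptive sampling is necessary. The next statement is a standard two-point bound, and its second part reflects the classical cusp rate [19]. Appendix D gives the proof.

**Proposition 1.** *Let $p=1$, let the rewards be Bernoulli, and let $\theta\in[1/4,3/4]$. In each case below, for almost every $\theta$, the expected error on $f_\theta$ is not $O(n^{-\beta})$.*

1. *The algorithm is arbitrary, $f_\theta\equiv\theta$, and $\beta>1/2$.*
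2. *The evaluation points do not depend on the rewards, $f_\theta(x)=\frac14+\frac12|x-\theta|^\alpha$ with rational $\alpha\in(0,1/2)$, and $\beta>\alpha/(2\alpha+1)$.*

As $\alpha\to0$, the second case rules out every positive exponent for non-adaptive sampling.

**Dependence on $f$.** The constant in Theorem 2 cannot be uniform. The usual minimax lower bounds hide a single small bump, which can be taken semialgebraic. What tameness excludes is that one fixed function hides new, isolated bumps at arbitrarily small scales.

## 5 Conclusion

For Hölder tame functions, cells adapted to $f$ can be learned from noisy values over the whole domain. The error exponent is then $1/2$ for the function itself and for all the problems of Corollary 1.

The result concerns the number of evaluations. We give no useful bound on the running time or on $\varepsilon_0$, and we do not know whether $n^{o(1)}$ can be replaced by a power of $\ln n$. Functions that oscillate infinitely often, such as the test function of [1], are outside our assumption.

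## A Proof sketch of Theorem 1

We prove by induction that, at scale $s=\varepsilon$,

$$\big|\{|f-g_j|>a_j\}\big|\le v_{j+1}. \tag{$I_j$}$$

Each round gains a factor $\varepsilon^\eta$ in volume and loses only $\varepsilon^{-\eta^3}$ in accuracy.

**First step.** A tame set contains a cell of nearly its own volume on which $f$ is nearly polynomial. The cells that overlap a tame set substantially have a small union.

**Second step.** A short list of patches describes $f$ outside a tiny set. So Fit can repair the estimate on any small region that is *known*.

**Third step.** The admissible patches computed from $g_j$ lie between two definable families that depend on $f$ alone. The places where any of these patches is wrong form a set of small total volume.

**Fourth step.** By (O4), each sizeable cell in this set moves continuously with the scale until it is large enough for uniform sampling. It sweeps little volume on the way, so few sampling steps suffice to follow it. This supplies the region that Fit needs.

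## B Full proof of Theorem 1

"Small $s$" means that $s$ is below a threshold. Thresholds and constants $c,C$ may depend on $f$, $\eta$ and the definable family considered. They never depend on the member of the family, on $\varepsilon$ or on the data. All exponents are rational, so the powers of $s$ that we use are definable.

We use the Vapnik–Chervonenkis inequality [20, Theorem 12.5]. If a class of sets has at most $\Gamma$ traces on any $m$ points, then the empirical measure of $m$ independent points with law $\mu$ satisfies

$$\mathbb P\Big(\sup_A|\widehat\mu(A)-\mu(A)|>t\Big)\le8\Gamma e^{-mt^2/32}. \tag{5}$$

### B.1 First step

**Lemma 1.** *(a) In a definable family of subsets of $\square$, every member of volume at least $c$ contains a cube of a fixed size.*

*(b) Fix $k$ and a uniformly bounded definable family of functions on $\square$. Every member is $C^k$ on some subcube of a fixed size, with derivatives up to order $k$ bounded by a constant.*

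*Proof.* (a) Let $A_0$ be the set, and put $A_i=\{u:u+[0,h]e_i\subset A_{i-1}\}$. These are definable families with $h$ among the parameters. By (O1), each line parallel to $e_i$ meets $A_{i-1}$ in boundedly many intervals, so $|A_{i-1}\setminus A_i|\le Ch$. For a small fixed $h$ there is thus a point $u\in A_p$, and $u+[0,h]^p\subset A_0$.

(b) Let $V$ be the open set on which the function $\phi$ is locally $C^1$. It has full measure by (O3). Each line parallel to $e_i$ meets $V\cap\{\pm\partial_i\phi>0\}$ in boundedly many intervals. On each of them $\phi$ is monotone and bounded, so $\int_V|\partial_i\phi|\le C$.

Markov's inequality and (a) give a subcube of fixed size in $V$ on which the gradient is bounded. Rescale it to $\square$. The partial derivatives again form bounded definable families. Repeat the argument for each of them in turn, up to order $k$. ∎

**Lemma 2.** *For rational $b,\theta>0$ there is $r(p,b,\theta)$ with the following property. Take a definable family of sets $E\subset\mathcal X$ with functions $\phi:E\to[0,1]$, and let $s$ be small. Every $E$ with $|E|\ge s^b$ contains a cell $\Phi(\square)$ of that degree, with volume at least $s^\theta|E|$, such that $\phi\circ\Phi$ is within $s^b$ of a polynomial of that degree on $\square$.*

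*Proof.* We use induction on $p$. The case $p=0$, a single point of volume one, is trivial.

For $x'\in[0,1]^{p-1}$, let $\ell(x')$ be the largest length of an interval in the fibre of $E$ over $x'$, or $0$ if the fibre is empty. Where $\ell>0$, let $z(x')$ be the midpoint of the leftmost longest interval. By (O1), $\mu=\int\ell\ge c|E|$.

Since $\int_{\mu/2}^1|\{\ell\ge t\}|\,dt\ge\mu/2$, there is $t\in[\mu/2,1]$ for which $E'=\{\ell\ge t\}$ satisfies

$$t|E'|\ge\frac{\mu}{2\ln(2/\mu)}\ge2s^{\theta/3}|E|.$$

Both $|E'|$ and $t/8$ exceed $s^{b+1}$. Apply the induction hypothesis to $(E',z)$ with $(b+1,\theta/3)$. It gives a chart $\Phi'$ and a polynomial $q$ with $|z\circ\Phi'-q|\le t/8$. The chart

$$\Phi(u',u_p)=\big(\Phi'(u'),\ q(u')+tu_p/4\big)$$

has its cell in $E$, with volume at least $s^{2\theta/3}|E|$.

Apply Lemma 1(b) to $\phi\circ\Phi$ with $k>3pb/\theta$, and restrict to the concentric subcube of half-side $s^{\theta/(3p)}$. On it, the Taylor polynomial of degree $k-1$ has error at most $Cs^{k\theta/(3p)}\le s^b$. Rescaling this subcube to $\square$ gives the required chart. ∎

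Call a patch *exact* at scale $s$ if $|f-P|\le s$ on $Q^+$. Apply Lemma 2 with $(b,\theta)=(B,\eta/3)$ and $\phi=f$. Compose the polynomial with $\Phi^{-1}$, and replace the chart by $u\mapsto\Phi(u/L)$. For $E$ in a definable family and small $s$, this gives

$$|E|\ge s^B\ \Longrightarrow\ \text{some exact patch has }Q^+\subset E\text{ and }|Q|\ge s^{\eta/2}|E|. \tag{6}$$

The next lemma adapts the Jacobian argument of Katz and Rogers [21].

**Lemma 3.** *Fix $c>0$. For $E\subset\mathcal X$ in a definable family, all cells with $|Q\cap E|\ge c|Q|$ lie in one set of volume at most $C|E|$.*

*Proof.* For such a cell, Lemma 1(a) gives a cube in $\Phi^{-1}(E)\cap\square$, with centre $u'$ and fixed half-side $h$. For $u\in\square$, the curve $\gamma(t)=\Phi(u+t(u'-u))$ has degree at most $r$. It starts at $\Phi(u)$ and maps $I=[1-h/2,1]$ into $E$.

So the cell lies in the definable set $\widehat E$ of points $\gamma(0)$, where $\gamma$ ranges over polynomial curves of degree at most $r$ with $\gamma(I)\subset E$. By (O2), choose such a curve $\gamma_x$ for each $x\in\widehat E$. By (O3), its coefficients are $C^1$ in $x$ on an open set $V\subset\widehat E$ of full measure.

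The function $D(x,t)=\det\partial_x\gamma_x(t)$ is a polynomial in $t$ of degree at most $rp$, with $D(x,0)=1$. By equivalence of norms, $\int_I|D(x,t)|\,dt\ge c'$ for a constant $c'>0$.

For fixed $t\in I$, the map $x\mapsto\gamma_x(t)$ sends $V$ into $E$. Its regular preimages of any point are isolated, so (O1) bounds their number. The area formula gives $\int_V|D(x,t)|\,dx\le C|E|$. Integrating over $I$ yields $c'|\widehat E|\le C|E|$. ∎

**Lemma 4.** *Let $Q_x$, for $x\in E_s\subset\mathbb R^p$, be cells whose charts depend definably on $(s,x)$. Suppose that they lie in a set $U_s$ and that $|Q_x|\ge s^{3\eta}|U_s|$. For small $s$, there is a set of at most $s^{-3(p+1)\eta}$ indices such that every $x$ has an index $y$ in this set with*

$$|Q_x\cap Q_y|\ge|Q_x|/2\qquad\text{and}\qquad Q_x\subset Q_y^+.$$

*Proof.* We use Dudley's packing argument [22]. Let $\theta=s^{3\eta}/2$. Suppose that $k\ge2$ of the cells have pairwise symmetric differences of volume at least $\theta|U_s|$. With positive probability, $m=\lceil2\ln k/\theta\rceil$ uniform points of $U_s$ distinguish all pairs.

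Apply (O5) to the sets $\{x:z\in Q_x\}\subset\mathbb R^p$, indexed by $(s,z)$. It gives $k\le Cm^p$, hence $k\le s^{-3(p+1)\eta}$ for small $s$.

A maximal separated family therefore has the stated size and satisfies the first inequality. That inequality implies that the coordinates of $\Phi_y^{-1}\circ\Phi_x$ are bounded by $1$ on half of $\square$. By (2), they are bounded by $L$ on $\square$, which is the inclusion. ∎

The exponent in Lemma 4 does not depend on the degree $r$, because the cells are indexed by only $p$ parameters.

### B.2 Second step

**Lemma 5.** *For small $s$, there are at most $s^{-(3p+4)\eta}$ exact patches whose enlarged cells cover $\mathcal X$ up to volume $s^B$.*

*Proof.* Let $V_0=\mathcal X$. For $1\le i\le H+5$, obtain $V_i$ from $V_{i-1}$ by removing the cells of all exact patches with $Q\subset V_{i-1}$ and $|Q|\ge v_i$. These sets are definable in $s$.

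We have $|V_i|\le v_{i-1}$, since otherwise (6) would find in $V_i$ a cell that has been removed. In particular, $|V_{H+5}|\le s^B$.

For each $x\in V_{i-1}\setminus V_i$, choose definably a patch that removed it. By Lemma 4 with $U_s=V_{i-1}$, at most $s^{-3(p+1)\eta}$ of their enlarged cells cover $V_{i-1}\setminus V_i$. Sum over $i$. ∎

**Lemma 6.** *Let $\varepsilon$ be small, $\omega\ge\varepsilon^B$ and $|S|\le M\omega$. With probability at least $1-e^{-cM}$, the output $\psi$ of $\mathrm{Fit}(S)$ satisfies*

$$|\{x\in S:|\psi(x)-f(x)|>3\varepsilon\}|\le3\omega.$$

*Proof.* Let $m=M^3$. The trace of $\{|\psi-f|>t\}$ on $m$ points is determined by the traces of $Q^+$ and $\{|P-f|>t\}$ for the patches in the list. By (O5), there are at most $(m+1)^{CN}$ such traces.

Since $N\ln m=o(M)$, inequality (5) applies with the stated probability. It shows that, for $t\in\{\varepsilon,3\varepsilon\}$, all these sets have empirical volume within $|S|/M\le\omega$ of their volume in $S$.

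The list of Lemma 5, at scale $\varepsilon$, differs from $\widetilde f$ by more than $2\varepsilon$ on empirical volume at most $2\omega$. The same is then true of the minimizer $\psi$. So $\{|\psi-f|>3\varepsilon\}$ has empirical volume at most $2\omega$, and volume at most $3\omega$ in $S$. ∎

Taking $S=\mathcal X$ and $\omega=\varepsilon^{3\eta}$ proves $(I_1)$.

### B.3 Third step

Fix $j\le H$ and assume $(I_j)$. Let $e^f$ be the defect (3) with $f$ in place of $g_j$ and with exact volumes.

Volumes need not be definable, so we introduce a surrogate. Let $e^*$ be defined like $e^f$, with the volume of a set replaced by the supremum of the volumes of the cells of degree $r(p,B,\tau/K)$ inside it, or by $0$ if there are none. Then $e^*$ is definable in $(s,\pi)$.

By Lemma 2, a set in question with surrogate volume at most $\lambda v_{j+1}$ has volume at most $T^{1/K}\lambda v_{j+1}$. Hence, for small $s$,

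$$e^*\le e^f\le T^{1/K}e^*. \tag{7}$$

Define $F_i^*$ by (4), using $e^*$. Let $\mathcal A_l(s)$ be the algorithm's set of $l$-admissible patches, and let $\mathcal A^*_l(s)$ be the corresponding set for $e^*$ and $F_i^*$. The starred objects are definable and do not depend on the data or on $\varepsilon$.

**Lemma 7.** *Let $s\ge\varepsilon$ be small and let $s'\in[s,2s]$. Then $F_i$ at scale $s$ and $F_i^*$ at scale $s'$ agree within a factor $T^{1/2}$, where $T=s^{-\tau}$. Moreover,*

$$\mathcal A_1(s)\subset\mathcal A_2^*(s')\subset\mathcal A_3(s)\subset\mathcal A_4^*(s).$$

*Proof.* The inequality $(I_j)$ remains true at every scale $s\ge\varepsilon$. The algorithm's counting error is at most $\varepsilon^B\le v_{j+1}$. So if $\lambda$ is feasible in the definition of one of $e$ and $e^f$, then $\lambda+2$ is feasible for the other. They thus agree within a factor $3$.

Passing from $s$ to $s'$ changes $e^f$, $v_i$ and $F_0$ by factors of at most $2^B$. By (7), the inputs of the two recursions therefore agree within $\kappa=CT^{1/K}$.

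Each step of (4) at most squares this factor. So $F_i$ and $F_i^*$ agree within $\kappa^{2^H}\le C'T^{1/4}\le T^{1/2}$. Increasing $l$ by one relaxes each admissibility condition by a factor $T$. This absorbs $T^{1/2}$ and the constants caused by the change of scale. ∎

**Lemma 8.** *(a) Every $x$ with $F_j(x)<T^4$ lies in the cell of a 1-admissible patch.*

*(b) For small $s$ and $0\le i\le j$, the set $U_i=\{F_i^*>T\}$ has volume at most $v_{i-1}$.*

*Proof.* (a) Put $t_i=T^{2^{j-i+2}}$, so that $t_j=T^4$ and $t_0\le T^K<F_0$. Let $i\ge1$ be the first index with $F_i(x)<t_i$. Then $F_{i-1}(x)\ge t_{i-1}=t_i^2$. So some patch with $x\in Q$ makes the maximum in (4) smaller than $t_i$. It satisfies $\max(e(\pi),v_i/|Q|)<T^K$ and $\inf_QF_{i-1}>t_i\ge T^4$.

(b) The case $i=0$ is trivial. For $i\ge1$, split $U_i$ into the boundedly many sets on which $T^k\le F^*_{i-1}<T^{k+1}$, for integers $0\le k\le1/\tau$.

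If $|U_i|>v_{i-1}$, one of these sets has volume at least $cv_{i-1}$. By (6), it contains the cell of an exact patch with $|Q|\ge v_i$. This patch has $e^*=1$, and the ratio in (4) is at most $T$ on $Q$. Hence $F_i^*\le T$ on $Q$, which contradicts $Q\subset U_i$. ∎

Now define two definable families of error sets:

$$Z^-(s)=\bigcup_{\pi\in\mathcal A^*_2(s)}\{x\in Q:|f(x)-P(x)|>T^{K+8}a_j\},$$

$$Z^+(s)=\bigcup_{\pi\in\mathcal A^*_4(s)}\{x\in Q:|f(x)-P(x)|>T^{K+6}a_j\}.$$

Let $s\ge\varepsilon$ be small and $s'\in[s,2s]$. Lemma 7 gives $Z^-(s')\subset Z^+(s)$. Since $|\widetilde f-f|\le\varepsilon\le a_j$, it also gives, for every point $x$ sampled at scale $s$,

$$x\in Z^-(s')\ \Longrightarrow\ x\text{ is marked}\ \Longrightarrow\ x\in Z^+(s). \tag{8}$$

The next lemma is the central estimate. It says that the errors of all admissible patches together occupy little more volume than one patch is allowed.

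**Lemma 9.** *For small $s$, we have $|Z^+(s)|\le s^{-(3p+7)\eta}v_{j+4}$.*

*Proof.* Put $\lambda=T^{K+5}$. By (7), each $\pi\in\mathcal A_4^*(s)$ has an error set

$$D_\pi=\{x\in Q^+:|f(x)-P(x)|>\lambda a_j\}$$

of volume at most $\lambda v_{j+1}$. If $\pi$ has depth $i$, then $Q\subset U_{i-1}$. Using $T^{2K+10}=s^{-\eta^3}$ and Lemma 8(b), we get

$$|Q|\ge v_iT^{-K-4}\ge\max\big(s^{3\eta}|U_{i-1}|,\ 8\lambda v_{j+1}\big).$$

Fix $i$. For each $x\in Z^+(s)$ that has a witnessing patch of depth $i$, choose one definably and call it $\pi_x$. Apply Lemma 4, and let $y$ be the index assigned to $x$.

The set $(Q_x\cap Q_y)\setminus(D_{\pi_x}\cup D_{\pi_y})$ fills at least a quarter of $Q_x$. On it, $|P_x-P_y|\le2\lambda a_j$. Applying (2) in the chart of $Q_x$ gives $|P_x-P_y|\le2L\lambda a_j$ on all of $Q_x$. Therefore

$$|f(x)-P_y(x)|>(T-2L)\lambda a_j\ge\lambda a_j .$$

Since $x\in Q_x\subset Q_y^+$, we conclude that $x\in D_{\pi_y}$. Summing over $y$ and $i$ gives

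$$|Z^+(s)|\le H\,s^{-3(p+1)\eta}\lambda v_{j+1}\le s^{-(3p+4)\eta}v_{j+1}=s^{-(3p+7)\eta}v_{j+4}.\qquad∎$$

### B.4 Fourth step

Write $\omega(s)=s^{(j+4)\eta}$, which is $v_{j+4}$ at scale $s$.

**Lemma 10.** *For small $\varepsilon$, with probability at least $1-e^{-cM}$, the set $S$ at the end of step 2 of Algorithm 1 satisfies*

$$|S|\le M\omega(\varepsilon)/2\qquad\text{and}\qquad|Z^-(\varepsilon)\setminus S|\le\varepsilon^{(j+3)\eta}.$$

*Proof.* Every scale used is at most $\varepsilon^{\eta/B}$, and so is small.

*The region stays small.* We show that $|S|\le M\omega(s)$ before each repetition at scale $s$. This holds initially, because the first scale has $\omega(s)\ge2^{-B}\varepsilon^\eta$.

Assume it holds before some repetition. Apply (5) with $t=1/(8M)$ to the sets $Q\cap Z^+(s)$ and $Q\cap Q'$, where $Q$ and $Q'$ range over all cells. By (O5), they have $M^C$ traces. With conditional probability at least $1-e^{-cM}$, each has empirical volume within $\omega(s)/8$ of its volume in $S$. There are $O(M\ln(1/\varepsilon))$ repetitions, so after decreasing $c$ we may assume this at all of them.

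By (8), a selected cell then satisfies

$$|Q\cap Z^+(s)|\ge\omega(s)/8\ge2^{-B-3}|Q|.$$

Lemmas 3 and 9 bound the volume of the new region by

$$Cs^{-(3p+7)\eta}\omega(s)\le2^{-B}M\omega(s)\le M\omega(s/2).$$

This continues the induction, also when the scale is halved, and proves the first claim.

*Errors lie on short paths.* Apply (O4) to the definable set of pairs $(s,\Phi)$ whose cell lies in $Z^-(s)$ and has volume exactly $\omega(s)$. We obtain $s_0>0$ and one definable family of paths $s\mapsto R(s)$ of such cells. The paths are defined on $(0,s_0)$, have continuous chart coefficients, and pass through every such pair with $s<s_0$. Take $\varepsilon$ small enough that $2\varepsilon^{\eta/B}<s_0$.

Each path is continuous for the distance $|R\,\triangle\,R'|$, because cells have boundaries of measure zero. By (O1), a given point enters or leaves $R(s)$ a bounded number of times, uniformly over points and paths. Over $[s,2s]$, all the cells of a path lie in $Z^+(s)$.

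Integrating over the points of $Z^+(s)$ shows that the length of the path on $[s,2s]$ is at most

$$C|Z^+(s)|\le M\omega(s)/2.$$

Cut it into $M$ arcs of equal length, with endpoints $R_0=R(2s),R_1,\dots,R_M=R(s)$. Then

$$|R_k\cap R_{k+1}|\ge\omega(s)/2\qquad\text{and}\qquad|R_{k+1}|\le2^B\omega(s).$$

*The algorithm follows every path.* Suppose that $R_k\subset S$ before a repetition. By (8), all sample points in $R_k\cap R_{k+1}$ are marked. Their empirical volume is at least $3\omega(s)/8$, so $R_{k+1}$ is selected.

Since the algorithm starts from $S=\mathcal X$, the final region contains $R(\varepsilon)$ for every path. No union bound over paths is needed, because the deviation bound holds for all pairs of cells.

Finally, let $Y(s)$ be the part of $Z^-(s)$ not covered by cells of volume $\omega(s)$ contained in $Z^-(s)$. This is a definable family. The set $Y(s)$ contains no cell of volume $\omega(s)$ or more, since a larger cell can be shrunk by decreasing $w_p$. By (6), $|Y(s)|\le v_{j+3}$. We have shown that $Z^-(\varepsilon)\setminus S\subset Y(\varepsilon)$, which proves the second claim. ∎

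*Proof of Theorem 1.* Work at scale $\varepsilon$ and assume $(I_j)$. By Lemmas 7 and 8(b), the set $\{F_j\ge T^4\}$ lies in $U_j$. Its volume is thus at most $v_{j-1}\le Mv_{j+4}/2$.

With Lemma 10, this gives $|S'|\le Mv_{j+4}$. By Lemma 6, we have $|g_{j+1}-f|\le3\varepsilon\le a_{j+1}$ on $S'$, except on a set of volume $3v_{j+4}$.

Outside $S'$, the value of $g_{j+1}$ comes from a patch in $\mathcal A_1(\varepsilon)\subset\mathcal A_2^*(\varepsilon)$. Its error is at most $T^{K+8}a_j\le a_{j+1}$, except on $Z^-(\varepsilon)\setminus S$.

The total exceptional volume is at most $3v_{j+4}+v_{j+3}\le v_{j+2}$, which is $(I_{j+1})$. After $H$ rounds, we have

$$a_{H+1}\le\varepsilon^{1-2\eta}\qquad\text{and}\qquad v_{H+2}\le\varepsilon^{1/\eta}.$$

For small $\varepsilon$, the total failure probability is at most $(2H+1)e^{-cM}\le\varepsilon$. The number of queries is $O(HM^4\ln(1/\varepsilon))$, which is at most $\varepsilon^{-(12p+33)\eta}$. ∎

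## C Selection among parallel runs: proof of Theorem 2

Each instance uses at most $3n/\ln^2n$ evaluations, and the final selection uses at most $n/2$. The schedule is therefore feasible for large $n$.

By the Hoeffding–Azuma inequality, the following holds with probability at least $1-O(n^{-3})$. Every query is answered within its tolerance, and every average in the final selection is within $\xi=O(\sqrt{\ln^3n/n})$ of its mean. To apply Theorem 1, couple each run with one in which any inaccurate answer is replaced by the true value. The two runs coincide on this event.

Let $f$ be $\alpha$-Hölder, and fix $\eta\le\alpha/p$. For large $n$, some instance $k$ uses this $\eta$. By Theorem 1, with probability at least $1-\varepsilon$ its output is within $\varepsilon^{1-2\eta}$ of $f$ on two thirds of every grid cube. The oscillation of $f$ on such a cube is $O(\varepsilon^{\alpha/(p\eta)})=O(\varepsilon)$. Taking medians therefore gives

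$$\|f_k-f\|_\infty\le C\varepsilon^{1-2\eta}.$$

The selected candidate deviates from the final averages by at most $\|f_k-f\|_\infty+\xi$, because $f_k$ does. One of the test points attains $\|\widehat f_n-f_k\|_\infty$. Hence

$$\|\widehat f_n-f\|_\infty\le3\|f_k-f\|_\infty+2\xi .$$

The error never exceeds $1$, so

$$\mathbb E\|\widehat f_n-f\|_\infty\le C\,(n/\ln^3n)^{-(1-2\eta)/(2+c_p\eta)}.$$

Choosing $\eta$ small in terms of $\gamma$ proves the theorem. ∎

## D Proof of Proposition 1

Let $D_n(\theta,t)$ be the Kullback–Leibler divergence between the laws of the data under $f_\theta$ and $f_{\theta+t}$. All means lie in $[1/4,3/4]$, so

$$D_n(\theta,t)\le6\,\mathbb E_\theta\sum_{i\le n}\big(f_\theta(x_i)-f_{\theta+t}(x_i)\big)^2.$$

Put $(a,b)=(1,2)$ in the first case and $(a,b)=(\alpha,2\alpha+1)$ in the second. In both cases,

$$\|f_\theta-f_{\theta+t}\|_\infty\ge t^a/2\qquad\text{and}\qquad\int D_n(\theta,t)\,d\theta\le Cnt^b.$$

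In the second case, the integral bound uses that the law of the points does not depend on $\theta$, together with

$$\int_{\mathbb R}(|u|^\alpha-|u-t|^\alpha)^2\,du=C_\alpha t^{2\alpha+1}<\infty.$$

Suppose the claim fails. Then, for some $C$, the set $A$ of parameters with expected error at most $Cn^{-\beta}$ for all $n$ has positive measure. Choose $\beta'\in(a/b,\beta)$ and $t=n^{-\beta'/a}$.

We have $nt^b\to0$ and $|A\cap(A-t)|\to|A|$. So there are $\theta_n$ with $\theta_n,\theta_n+t\in A$ and $D_n(\theta_n,t)\to0$. Since $n^{-\beta}=o(t^a)$, Markov's inequality shows that $\widehat f_n$ distinguishes these two parameters with probability tending to one. This contradicts Pinsker's inequality. ∎
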